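\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ch}{\rightsquigarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Chain control sets on the Poincar\'e hemisphere and strong chain control sets of generic affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
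For every affine control system on $\R^n$ with compact convex control range, we determine all chain control sets on the closed and on the open northern hemisphere of the Poincar\'e sphere. At most $n+1$ of them meet the open hemisphere, and this bound is sharp. These sets are linearly ordered and have an explicit description in terms of the Selgrade bundles. If all nonhyperbolic Selgrade bundles are one-dimensional, their preimages in $\R^n$ are exactly the strong chain control sets, and also exactly the chain control sets. The same holds for a set of systems that is open and dense in the Hausdorff metric on the sets of coefficients. Some hypothesis is necessary, since a system on $\R^3$ can have uncountably many strong chain control sets.
\end{abstract}

\noindent\textit{Keywords:} affine control system, strong chain control set, Selgrade bundle, Poincar\'e sphere. \textit{MSC:} 93B05, 37B20.

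\section{Introduction}

We study the global chain controllability structure of affine control systems
\begin{equation}\label{sys}
\dot x(t)=A(u(t))x(t)+a(u(t)),\qquad u\in\U,
\end{equation}
on $\R^n$. Here $A(\omega)=A_0+\sum_{i=1}^m\omega_iA_i$ and $a(\omega)=a_0+\sum_{i=1}^m\omega_ia_i$, and $\U$ consists of the measurable functions on $\R$ with values in a nonvoid compact convex set $\Omega\subset\R^m$. The solutions are written $\psi(t,x,u)$. The bilinear system
\begin{equation}\label{lift}
\dot x=A(u)x+z\,a(u),\qquad \dot z=0,
\end{equation}
induces a system on the Poincar\'e sphere $\Sp^n$. It leaves invariant the open hemisphere $\Sp^{n,+}=\{z>0\}$, the equator $\{z=0\}$, and their union $\HH$. The map $h(x)=(x,1)/|(x,1)|$ conjugates \eqref{sys} to the system on $\Sp^{n,+}$.

For exact controllability of such systems see Jurdjevic and Sallet \cite{JS} and Elliott \cite{El}, and for their control sets see Colonius, Santana, and Setti \cite{CSS}. Colonius and Santana \cite{CS1} proved that the chain control set in $\R^n$ is unique for uniformly hyperbolic systems and for split systems. They also showed that exactly one chain control set in projective space is not contained in the equator. Linear control systems are treated in \cite{CSV,CS3}. For linear flows, Colonius \cite{Co} obtained chain transitive sets on the closed hemisphere from Selgrade bundles with $0$ in the interior of the Morse spectrum.

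Our starting point is the paper \cite{CS2} by Colonius and Santana. Following Hurley \cite{Hu}, they define strong chain control sets by means of state-dependent bounds for the jumps. They prove that $h$ maps the strong chain control sets in $\R^n$ onto those in $\Sp^{n,+}$ \cite[Corollary 2]{CS2}, and they leave the determination of these sets open. In \cite[Theorem 10]{CS2} they describe the chain control sets on $\HH$ under two assumptions. The central chain control set in projective space must meet the equator in a single chain control set of the homogeneous part, and the latter must lift to a single chain control set on the sphere.

The present paper removes both assumptions and determines the strong chain control sets of generic systems. Call a Selgrade bundle of the homogeneous part \emph{central} if it is neither uniformly stable nor uniformly unstable. The decisive objects are the central line bundles along which the inhomogeneous term pushes in one direction only. We call them \emph{one-way} bundles (Definition \ref{def:oneway}) and denote their number by $q\le n$. The results are as follows.

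\begin{itemize}
\item For every system \eqref{sys}, the chain control sets on $\HH$ are $q+1$ explicitly given, linearly ordered sets, together with the equatorial sets of the stable and the unstable bundles (Theorem \ref{thm:hemi}).
\item Call the system \emph{regular} if every central bundle of dimension at least two remains a central Selgrade bundle when the coefficient set is shrunk slightly into its interior (Definition \ref{def:reg}). For regular systems, the strong chain control sets in $\R^n$, the chain control sets in $\R^n$, and the preimages of the chain control sets in $\Sp^{n,+}$ all coincide. They are the nonvoid sets in formula \eqref{Ek}, so there are at most $n+1$ of them (Theorem \ref{thm:strong}).
\item The regular systems contain an open and dense set with respect to the Hausdorff metric on the coefficient sets $\{(A(\omega),a(\omega))\mid\omega\in\Omega\}$ (Theorem \ref{thm:gen}).
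\end{itemize}

A system whose central bundles are all one-dimensional is regular, whatever the number $m$ of inputs. In the genericity statement $m$ is not fixed. For systems that are not regular, each strong chain control set still lies in one of the sets \eqref{Ek}, but we do not classify them. Example \ref{ex:cantor} shows that there may be uncountably many.

Section \ref{s2} collects facts on chains and Selgrade bundles. Section \ref{s3} associates an attractor-repeller pair with each one-way bundle. Section \ref{s4} shows that these pairs and the hyperbolic directions are the only obstructions to chain controllability on $\HH$. Section \ref{s5} constructs strong chains. Its main step uses a time-optimal problem to confine all jumps to a fixed compact set. Section \ref{s6} contains the genericity theorem and the examples.

\medskip
\noindent\textbf{Notation.} We write $\theta_tu=u(t+\cdot)$. The past and the future of $u$ are its restrictions to $(-\infty,0)$ and $(0,\infty)$. The fundamental solution of $\dot x=A(u)x$ is $X_u(t,s)$, and $\mathbf m(B)=\min_{|x|=1}|Bx|$. A nonzero vector $(x,z)$ with $z\geq0$ is identified with its direction in $\HH$. The letter $K$ denotes positive constants that may change from line to line.

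\section{Preliminaries}\label{s2}

We first fix the notions of chain controllability and then derive some consequences of exponential separation.

\subsection{Chains and control flows}

A controlled $(\varepsilon,T)$-chain from $x$ to $y$ consists of points $x_0=x,\dots,x_r=y$, $r\geq1$, and trajectories of duration at least $T$ from $x_i$ to points $x_i'$ with $\dist(x_i',x_{i+1})<\varepsilon$. A set is \emph{chain controllable} if, for all $\varepsilon,T>0$, such chains lead from each of its points to each of its points. A \emph{chain control set} is a maximal nonvoid chain controllable set.

For \emph{strong} chain controllability, $\varepsilon$ ranges over all positive continuous functions on the state space and the jumps are smaller than $\varepsilon(x_i')$. A \emph{strong chain control set} is maximal among the nonvoid strongly chain controllable sets that are unions of entire trajectories \cite[Definition 4]{CS2}. We use the Euclidean metrics on $\R^n$ and on $\HH\subset\R^{n+1}$. The map $h$ is Lipschitz.

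With the weak$^*$ topology, $\U$ is compact and metrizable, the shift is chain transitive, and the control flows on $\U\times\R^n$ and $\U\times\HH$ are continuous. We use the following standard facts; see Conley \cite[Chapter II]{Con} and Colonius and Kliemann \cite[Chapter 4 and Appendix B]{CK}.

\begin{itemize}
\item[(F1)] For a flow on a compact metric space, the chain recurrent components are the connected components of the chain recurrent set. The flow restricted to each of them is chain transitive.
\item[(F2)] For such a flow, let $\cA,\cR$ be disjoint compact invariant sets. Suppose that all points outside $\cR$ have their $\omega$-limit sets in $\cA$, and all points outside $\cA$ have their $\alpha$-limit sets in $\cR$. Then $(\cA,\cR)$ is an attractor-repeller pair, and every chain recurrent component lies in $\cA$ or in $\cR$.
\item[(F3)] Projection to $\HH$ is a bijection from the chain recurrent components in $\U\times\HH$ to the chain control sets. The component over $E$ consists of all $(u,s)$ whose entire trajectory lies in $E$. The same holds for the equator.
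\end{itemize}

Fact (F3) is \cite[Theorem 4.3.11]{CK}, whose proof applies without change to a compact invariant subset of the state manifold.

For $s,s'\in\HH$ write $s\ch s'$ if controlled $(\varepsilon,T)$-chains in $\HH$ lead from $s$ to $s'$ for all $\varepsilon,T>0$. This relation is closed and transitive. For sets, the symbol refers to all their points.

A \emph{$c$-trajectory} is a solution of $\dot x=A(u)x+a(u)+d(t)$ with $u\in\U$ and a measurable disturbance satisfying $|d(t)|\le c$. Cutting it into pieces of duration between $T$ and $2T$ gives a chain with jumps of size $O(c)$. This yields:

\begin{itemize}
\item[(F4)] Let $c_N$-trajectories with $c_N\to0$ and durations tending to $\infty$ lead from $x_N$ to $y_N$. If $h(x_N)\to s$ and $h(y_N)\to s'$, then $s\ch s'$.
\end{itemize}

\subsection{Selgrade bundles}

Selgrade's theorem (see \cite{Se} and \cite[Theorem 4]{CS1}) gives continuous invariant subbundles $\V_1,\dots,\V_\ell$ of $\U\times\R^n$ with fibers
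\[
\R^n=V_1(u)\oplus\dots\oplus V_\ell(u).
\]
They project to the chain recurrent components in the projective bundle, and they form the finest exponentially separated decomposition. Let $P_i(u)$ be the associated projections. Symbols such as $V_{\le i}$ and $P_{>i}$ denote the corresponding sums. Along a solution we often omit the argument $\theta_tu$ of a projection. We order the bundles so that, for some $\gamma>0$,
\begin{equation}\label{sep}
\|X_u(t,0)|_{V_{\le i}(u)}\|\le K\ee^{-\gamma t}\,\mathbf m\big(X_u(t,0)|_{V_{>i}(u)}\big),\qquad t\ge0.
\end{equation}

A bundle is \emph{stable} if its solutions decay uniformly exponentially for $t\to\infty$. It is \emph{unstable} if they do so for $t\to-\infty$, and \emph{central} otherwise. We may assume that the decay rates are at least $\gamma$. By \eqref{sep} there are indices $0\le i_-<i_+\le\ell+1$ such that $\V_i$ is stable exactly for $i\le i_-$ and unstable exactly for $i\geq i_+$.

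The chain recurrent set over the equator is the union of the unit sphere bundles of the $\V_i$ \cite[Theorem 2.4]{Co}. Since $\U$ is contractible, (F1) and (F3) give the chain control sets of the system on the equator:
\begin{itemize}
\item If $\dim\V_i=1$, there is a continuous unit section $e_i$. We obtain two sets $S_i^\pm=\{(\pm e_i(u),0)\mid u\in\U\}$.
\item If $\dim\V_i\ge2$, the sphere bundle is connected. We obtain one set, denoted by both $S_i^+$ and $S_i^-$.
\end{itemize}

An \emph{upper $i$-leaf} is a set $x+V_{>i}(u)$, and a \emph{lower $i$-leaf} is a set $y+V_{\le i}(v)$.

\begin{lemma}\label{lem:basic}
(i) The space $V_{\le i}(u)$ depends only on the future of $u$, and $V_{>i}(u)$ depends only on its past. Every upper $i$-leaf meets every lower $i$-leaf.

(ii) Let $\V_i$ be central and let $I=[0,\infty)$ or $I=(-\infty,0]$. There are $w\in\U$ and a unit vector $f\in V_i(w)$ with $|X_w(t,0)f|\le1$ on $I$. There is also such a pair with $|X_w(t,0)f|\geq1$ on $I$.

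(iii) Let $\V_i$ and $\V_{i+1}$ be central. Then for some periodic control the period map of \eqref{sys} has a hyperbolic fixed point $o_i$ whose stable set $W^s_i$ is a lower $i$-leaf and whose unstable set $W_i^u$ is an upper $i$-leaf.
\end{lemma}

\begin{proof}
(i) Let $u,v$ have the same future. If $V_{\le i}(u)\ne V_{\le i}(v)$, choose $x\in V_{\le i}(u)\setminus V_{\le i}(v)$ and $y\in V_{\le i}(v)\setminus V_{\le i}(u)$. By \eqref{sep}, the quotient $|X_u(t,0)x|/|X_u(t,0)y|$ tends both to $0$ and to $\infty$, which is absurd. The argument for $V_{>i}$ is symmetric. For arbitrary $u,v$, the control with the past of $u$ and the future of $v$ now shows that $V_{>i}(u)\oplus V_{\le i}(v)=\R^n$.

(ii) Suppose, for instance, that no unit vector satisfies $|X_w(t,0)f|\ge1$ for all $t\ge0$. By compactness there are $\tau>0$ and $\kappa<1$ such that every vector of $\V_i$ shrinks by at least the factor $\kappa$ at some time in $(0,\tau]$. Iteration shows that $\V_i$ is stable. In the other three cases the same argument gives stability or instability.

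(iii) Fix $\tau$ with $K\ee^{-\gamma\tau}<1$ in \eqref{sep}. Put
\[
\sigma(u)=\|X_u(\tau,0)|_{V_{\le i}(u)}\|,\qquad \sigma'(u)=\mathbf m\big(X_u(\tau,0)|_{V_{>i}(u)}\big).
\]
If $u=v$ on $[0,\tau]$, then $\sigma(u)<\sigma'(v)$. To see this, apply \eqref{sep} to the control with the past of $v$ and the future of $u$.

Since $\V_i$ is not stable, $\sigma(u)\geq1$ for some $u$. Hence the $\tau$-periodic extension of $u|_{[0,\tau]}$ satisfies $\sigma'>1$. Since $\V_{i+1}$ is not unstable, some $\tau$-periodic control likewise satisfies $\sigma<1$. The open sets $\{\sigma<1\}$ and $\{\sigma'>1\}$ cover the connected set of $\tau$-periodic controls. Thus one of these controls satisfies $\sigma<1<\sigma'$, and its period map has the required properties.
\end{proof}

\section{One-way bundles and attractors}\label{s3}

In this section we construct the attractor-repeller pairs that separate the chain control sets.

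Let $\V_j$ be a central line bundle with continuous unit section $e=e_j$. Define $\eta(u)\in\R^n$ by $P_j(u)x=\ip{\eta(u)}{x}e(u)$, and put
\[
\pi_u(t)=|X_u(t,0)e(u)|^{-1},\qquad p_u(t)=\pi_u(t)\eta(\theta_tu)=X_u(0,t)^{\top}\eta(u).
\]
Then $\pi_u(t+s)=\pi_u(t)\pi_{\theta_tu}(s)$, and $\log\pi_u$ is Lipschitz, uniformly in $u$. In particular, $\pi_u$ tends to $0$ along any half-line on which it is integrable. We drop the index $u$ when the control is clear.

For a solution of $\dot x=A(u)x+g(t)$, the coordinate $\xi(t)=\ip{\eta(\theta_tu)}{x(t)}$ satisfies
\begin{equation}\label{xi}
\pi(t)\xi(t)-\pi(s)\xi(s)=\int_s^t\ip{p}{g}.
\end{equation}
Moreover, \eqref{sep} gives
\begin{equation}\label{dom}
\|X_u(t,s)P\|\le K\ee^{-\gamma|t-s|}\frac{\pi(s)}{\pi(t)}
\quad\text{if } P=P_{<j},\ s\le t,\ \text{ or } P=P_{>j},\ s\geq t.
\end{equation}

\begin{definition}\label{def:oneway}
A central line bundle is \emph{one-way} if, for one of its two continuous unit sections, there are $b,c>0$ such that
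\begin{equation}\label{one}
\int_0^\tau\ip{p_u(t)}{a(u(t))}\,dt\ \geq\ c\int_0^\tau\pi_u(t)\,dt-b\big(\pi_u(0)+\pi_u(\tau)\big)
\end{equation}
for all $u\in\U$ and $\tau\geq0$. In this case $e_j$ always denotes that section.
\end{definition}

This is a dissipation inequality in the spirit of Willems \cite{Wi}. By shifting $u$, it holds on every compact interval. It is satisfied, for example, if $\ip{\eta(u)}{a(\omega)}>0$ for all $u\in\U$ and $\omega\in\Omega$. Time reversal inverts the order of the bundles and preserves the one-way property, with $-e_j$ in place of $e_j$.

\begin{lemma}\label{lem:dist}
Let $\V_j$ be a central line bundle.

(i) For every $\delta>0$ there is $\tau_0$ with the following property. If $u=v$ on $[0,\tau]$ and $\tau\geq2\tau_0$, then for some $\kappa>0$
\[
|\kappa p_v-p_u|+|\kappa\pi_v-\pi_u|\le\delta\pi_u\quad\text{on }[\tau_0,\tau-\tau_0].
\]

(ii) There is $D\geq1$ such that $\pi_v\le D\pi_u$ on $[0,\tau]$ whenever $u=v$ on $[0,\tau]$.

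(iii) There is $w^0\in\U$ such that $\log\pi_{w^0}$ is bounded on $[0,\infty)$. In particular, \eqref{one} cannot hold for both unit sections.
\end{lemma}

\begin{proof}
(i) The function
\[
\ip{p_v(t)}{X_u(t,0)e(u)}=\frac{\pi_v(t)}{\pi_u(t)}\,\ip{\eta(\theta_tv)}{e(\theta_tu)}
\]
is constant on $[0,\tau]$. For $t\in[\tau_0,\tau-\tau_0]$, the controls $\theta_tu$ and $\theta_tv$ agree on $[-\tau_0,\tau_0]$. If $\tau_0$ is large, $\eta(\theta_tv)$ is therefore uniformly close to $\eta(\theta_tu)$, and the last factor is close to $1$. Take $1/\kappa$ to be the constant.

(ii) Combine (i) for $\delta=1/2$ with $\pi_u(0)=\pi_v(0)=1$ and the Lipschitz bound for $\log\pi$.

(iii) If the set $\{\log\pi_u(t)\mid u\in\U,\ t\geq0\}$ is bounded above or below, Lemma \ref{lem:basic}(ii) gives $w^0$. Otherwise there are controls and integer times at which $\pi>D$ and $\pi<1/D$, respectively. Extend these two control segments periodically, and let $\tau$ be a common period. By (ii), the extensions satisfy $\pi(\tau)>1$ and $\pi(\tau)<1$. Some convex combination $w^0$ of them satisfies $\pi(\tau)=1$, so $\pi_{w^0}$ is periodic.

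If \eqref{one} held for $e$ and $-e$, adding the two inequalities for $u=w^0$ would give a contradiction as $\tau\to\infty$.
\end{proof}

Let $j_1<\dots<j_q$ be the indices of the one-way bundles, and put $j_0=i_-$ and $j_{q+1}=i_+$. Define
\[
\alpha_j(u)=\int_{-\infty}^0X_u(0,t)P_{\le j}\,a(u(t))\,dt,\qquad
\beta_j(u)=-\int_0^\infty X_u(0,t)P_{\geq j}\,a(u(t))\,dt.
\]
The functions $\alpha_{i_-}$ and $\beta_{i_+}$ are defined and continuous on all of $\U$. For a one-way bundle $\V_j$ put
\[
\mu_j^-(u)=\int_{-\infty}^0\pi_u,\qquad \mu_j^+(u)=\int_0^\infty\pi_u .
\]
We regard $\alpha_j(u)$ as defined only if $\mu_j^-(u)<\infty$, and $\beta_j(u)$ only if $\mu_j^+(u)<\infty$. The integrals then converge absolutely by \eqref{dom}. For $z=0$, the products $z\alpha_j$, $z\beta_j$, and $z\mu_j^\pm$ mean $0$ for all $u$.

With these conventions, define sets of points $(u,x,z)\in\U\times\HH$ as follows, where $1\le k\le q$:
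\begin{align*}
\cA_0&=\{P_{\le i_-}x=z\alpha_{i_-}\}, & \cR_0&=\{z=0,\ x\in V_{\le i_-}\},\\
\cA_k&=\{P_{\le j_k}x\in z\alpha_{j_k}+[0,\infty)e_{j_k}\}, & \cR_k&=\{P_{\geq j_k}x\in z\beta_{j_k}-[0,\infty)e_{j_k}\},\\
\cA_{q+1}&=\{z=0,\ x\in V_{\geq i_+}\}, & \cR_{q+1}&=\{P_{\geq i_+}x=z\beta_{i_+}\}.
\end{align*}
These sets are invariant, because $\alpha_j(\theta_tu)$ and $\beta_j(\theta_tu)$ solve the corresponding projected equations. Time reversal interchanges the two families.

\begin{lemma}\label{lem:AR}
For $0\le k\le q+1$, the pair $(\cA_k,\cR_k)$ satisfies the assumptions of \textup{(F2)}.
\end{lemma}

\begin{proof}
First let $k=q+1$. There is nothing to prove unless an unstable bundle exists. In that case the two sets are determined by complementary continuous invariant subbundles for \eqref{lift}. Put $M(t)=\mathbf m(X_u(t,0)|_{V_{\geq i_+}(u)})$. By \eqref{sep} and instability,
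\[
1+\|X_u(t,s)P_{<i_+}\|\le K\ee^{-\gamma t}M(t),\qquad 0\le s\le t.
\]
Hence a solution starting at a unit vector of $\cR_{q+1}$ has norm at most $K(1+t)\ee^{-\gamma t}M(t)$. The two subbundles are thus exponentially separated, which proves the assertion. The case $k=0$ follows by time reversal.

Now let $1\le k\le q$ and $j=j_k$. By time reversal it suffices to prove the following three statements.

\textbf{Step 1: $\cA_k\cap\cR_k=\varnothing$.} A common point with $z=0$ would have $x=0$. A common point with $z>0$ would satisfy $\int_\R\pi<\infty$ and $\ip{\eta}{\alpha_j}\le\ip{\eta}{\beta_j}$. But \eqref{one} then gives
\[
\ip{\eta}{\alpha_j-\beta_j}=\int_\R\ip{p}{a}\geq c\int_\R\pi>0 .
\]

\textbf{Step 2: $\cA_k$ is closed.} For $\delta>0$ let $\cN_\delta\subset\U\times\HH$ be defined by
\[
\delta\big(z\mu_j^-(u)+|P_{<j}(u)x|\big)\le\ip{\eta(u)}{x}+bz .
\]
This set is closed, because $z\mu_j^-(u)=\sup_N z\int_{-N}^0\pi_u$ is lower semicontinuous. By \eqref{one} and \eqref{dom} we have $\ip{\eta}{\alpha_j}\geq c\mu_j^--b$ and $|P_{<j}\alpha_j|\le K\mu_j^-$. Hence $\cA_k\subset\cN_\delta$ for small $\delta$.

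We claim that every invariant subset of any $\cN_\delta$ lies in $\cA_k$. Consider a solution $(x(t),z)$ of \eqref{lift} that stays in $\cN_\delta$. Then $z=0$ or $\mu_j^-(u)<\infty$. By \eqref{xi},
\[
0\le\pi(t)(\xi(t)+bz)\longrightarrow\xi(0)-\ip{\eta(u)}{z\alpha_j(u)}\qquad(t\to-\infty).
\]
By \eqref{dom} it follows that
\[
|X_u(0,t)P_{<j}x(t)|\le K\delta^{-1}\ee^{\gamma t}\pi(t)(\xi(t)+bz)\longrightarrow0 .
\]
Variation of constants now gives $P_{<j}x(0)=P_{<j}z\alpha_j(u)$, and the claim follows. Applied to the closure of $\cA_k$, it shows that $\cA_k$ is closed.

\textbf{Step 3: If $(u,x,z)\notin\cR_k$, its $\omega$-limit set lies in $\cA_k$.} Suppose first that $z=0$ or $\mu_j^+(u)<\infty$. Then $y=P_{\geq j}x-z\beta_j(u)$ is not in $-[0,\infty)e(u)$. By \eqref{dom}, each of
\[
\pi(t)z,\qquad \pi(t)P_{<j}x(t),\qquad \pi(t)z\beta_j(\theta_tu)
\]
tends to $0$ as $t\to\infty$. Therefore
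\[
\pi(t)(x(t),z)=\big(\pi(t)X_u(t,0)y,\,0\big)+o(1).
\]
If $P_{>j}y\neq0$, the component in $V_{>j}$ dominates. Otherwise $\pi(t)X_u(t,0)y$ is a fixed positive multiple of $e(\theta_tu)$. In both cases the limit set lies in $\cA_k$.

It remains to treat the case $z=1$ and $\mu_j^+(u)=\infty$. Put
\[
I(t)=\frac1{\pi(t)}\int_0^t\pi=\int_{-t}^0\pi_{\theta_tu}.
\]
For large $t$, \eqref{xi} and \eqref{one} give $\xi(t)+b\geq cI(t)/2$, while \eqref{dom} gives $|P_{<j}x(t)|\le KI(t)$. Hence the $\omega$-limit set lies in some $\cN_\delta$. By the claim in Step 2 it lies in $\cA_k$.
\end{proof}

\section{Chain control sets on the hemisphere}\label{s4}

We now show that the sets $\cC_k=\cA_k\cap\cR_{k+1}$, $0\le k\le q$, are chain recurrent components. The first lemma leads from a leaf to a prescribed part of the equator.

\begin{lemma}\label{lem:esc}
Let $f\in V_i(w)$ be a unit vector with $|X_w(t,0)f|\le1$ for $t\le0$. Let $L$ be an upper $i$-leaf and $c>0$. Then there are $c$-trajectories on $[-N,0]$, $N\in\mathbb N$, with control $w$, leading from $L$ to points $x_N$ with
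\[
|x_N|\to\infty,\qquad \dist\big(x_N/|x_N|,V_i(w)\big)\to0 .
\]
\end{lemma}

\begin{proof}
Write $L=x+V_{>i}(u)$. Put $g(t)=|X_w(t,0)f|^{-1}$ and $I_N=\int_{-N}^0g\geq N$. Let $w_N$ equal $u(\cdot+N)$ before time $-N$ and $w$ afterwards. The undisturbed system maps $L$ onto a translate of $V_{>i}(w_N)$. This translate contains the point
\[
y_N=X_w(0,-N)P_{\le i}(\theta_{-N}w_N)x+\int_{-N}^0X_w(0,t)P_{\le i}(\theta_tw_N)a(w(t))\,dt,
\]
which lies in $V_{\le i}(w_N)=V_{\le i}(w)$. By \eqref{sep}, $\|P_{<i}(w)X_w(0,t)\|\le K\ee^{\gamma t}g(t)$ for $t\le0$. Since $g(-N)\le KI_N$ and $I_N\to\infty$, we get
\[
|P_{<i}(w)y_N|\le K\ee^{-\gamma N}g(-N)+K\int_{-N}^0\ee^{\gamma t}g(t)\,dt=o(I_N).
\]
The disturbance $d(t)=\pm c\,g(t)X_w(t,0)f$ moves the end point to $x_N=y_N\pm cI_Nf$. For one of the two signs, $|P_i(w)x_N|\geq cI_N$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rel}
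(i) If $i<i'$, then $S_i^+\cup S_i^-\ch S_{i'}^+\cup S_{i'}^-$.

(ii) If $\V_i$ is central, then $S_i^-\ch S_i^+$. If in addition $\V_i$ is not one-way, then $S_i^+\ch S_i^-$.

(iii) Let $\V_i$ be central. If $s\ch h(L)$ for an upper $i$-leaf $L$, then $s\ch S_i^+$. If $h(L')\ch s$ for a lower $(i-1)$-leaf $L'$, then $S_i^-\ch s$.

(iv) If $\V_i$ and $\V_{i+1}$ are central, then $S_{i+1}^-\ch h(o_i)\ch S_i^+$.
\end{lemma}

\begin{proof}
(i) Use the equatorial trajectories through sums of nonzero vectors from $V_i(u)$ and $V_{i'}(u)$.

(ii) We may assume that $\dim\V_i=1$. By Lemma \ref{lem:dist}(iii) it suffices to show the following: if \eqref{one} fails for a section $e$, then the equatorial set $S$ of $e$ satisfies $S\ch-S$.

Choose $u_N,\tau_N$ that violate \eqref{one} with $c=1/N$ and $b=N$. Then $\tau_N\to\infty$. Consider the solution with control $u_N$, disturbance $-e(\theta_tu_N)/N$, and boundary conditions
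\[
P_{\le i}x(0)=Ne(u_N),\qquad P_{>i}x(\tau_N)=0.
\]
By \eqref{xi} it satisfies $\xi(\tau_N)<-N$. Passing to a subsequence and using (F4), we obtain $(x,0)\ch(y,0)$, where
\[
P_{\le i}(u)x\in[0,\infty)e(u),\qquad P_{\geq i}(v)y\in-[0,\infty)e(v)
\]
for some $u,v\in\U$. For $\delta>0$, the trajectory of $(x+\delta e(u),0)$ with control $u$ approaches $S$ as $t\to-\infty$. The trajectory of $(y-\delta e(v),0)$ with control $v$ approaches $-S$ as $t\to\infty$. Letting $\delta\to0$ gives $S\ch(x,0)\ch(y,0)\ch-S$.

(iii) Apply Lemma \ref{lem:basic}(ii) and Lemma \ref{lem:esc} with $c\to0$. By (F4), some point of $\overline{h(L)}$ is chain controllable to a point of $S_i^+\cup S_i^-$. Now use (ii). The second assertion follows by time reversal.

(iv) The trajectories with the periodic control show that $h(W_i^s)\ch h(o_i)\ch h(W_i^u)$. Apply (iii).
\end{proof}

Let $C_k$ be the projection of $\cC_k$ to $\HH$, and put $E_k=h^{-1}(C_k)$. Explicitly,
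\begin{equation}\label{Ek}
E_k=\bigcup_u\Big(\alpha_{j_k}(u)+\beta_{j_{k+1}}(u)+[0,\infty)e_{j_k}(u)+\bigoplus_{j_k<i<j_{k+1}}V_i(u)-[0,\infty)e_{j_{k+1}}(u)\Big).
\end{equation}
The union runs over all $u\in\U$ with $\mu^-_{j_k}(u)<\infty$ and $\mu^+_{j_{k+1}}(u)<\infty$. For $k=0$, the half-line and the condition involving $j_k$ are omitted. For $k=q$, those involving $j_{k+1}$ are omitted.

The following theorem is the first main result.

\begin{theorem}\label{thm:hemi}
Consider any affine system \eqref{sys}, and let $q$ be the number of its one-way bundles.

(i) The chain control sets on the closed hemisphere $\HH$ are the $q+1$ distinct sets $C_0,\dots,C_q$ and the equatorial sets $S_i^\pm$ of the stable and the unstable bundles.

(ii) One has $C_k\ch C_{k'}$ if and only if $k\le k'$.

(iii) The chain control sets on the open hemisphere $\Sp^{n,+}$ are the nonvoid sets among $h(E_0),\dots,h(E_q)$. The set $E_k$ is nonvoid if $0<k<q$ or $q=0$.
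\end{theorem}

\begin{proof}
\textbf{Step 1: Each $C_k$ is nonvoid and chain controllable.} If there is no central bundle, then $q=0$ and $\cC_0$ is the graph of the continuous map $h\circ(\alpha_{i_-}+\beta_{i_+})$. It is chain transitive because $\U$ is.

Suppose now that a central bundle exists. Let $Q_k\subset C_k$ be the union of
\[
S^+_{j_k}\ (\text{if }k>0),\qquad S_i^\pm\ \text{ for } j_k<i<j_{k+1},\qquad S^-_{j_{k+1}}\ (\text{if }k<q).
\]
This set is nonvoid, and it is chain controllable by Lemma \ref{lem:rel}(i), (ii), and (iv). Let $(u,s)\in\cC_k$. We show that $s\ch Q_k$. The relation $Q_k\ch s$ then follows by time reversal.

Every equatorial trajectory in $\cC_k$ approaches $Q_k$, because its highest nonzero Selgrade component dominates. So we are done if the $\omega$-limit set of $(u,s)$ contains an equatorial point. Otherwise $s=h(x)$, and $\psi(t,x,u)$ is bounded for $t\geq0$.

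If $k<q$, put $j=j_{k+1}$. Since $\mu_j^+(u)<\infty$, we have $|X_u(t,0)e_j(u)|\to\infty$. For every $\delta>0$, the trajectory of $h(x-\delta e_j(u))$ therefore approaches $S_j^-$. Hence $s\ch S_j^-$.

If $k=q$, choose $t_N\to\infty$ with $\theta_{t_N}u\to v$ and $\psi(t_N,x,u)\to y$. For $y'\in V_{\geq i_+}(v)$, the points $x+X_u(0,t_N)P_{\geq i_+}(\theta_{t_N}u)y'$ tend to $x$. Their images at time $t_N$ tend to $y+y'$. Thus $s\ch h(y+V_{\geq i_+}(v))$, and Lemma \ref{lem:rel}(iii) gives $s\ch S^+_{i_+-1}\subset Q_q$.

\textbf{Step 2: Proof of (i) and (ii).} By Step 1 and (F3), the invariant set $\cC_k$ lies in a chain recurrent component. By Lemma \ref{lem:AR} this component lies in $\cA_k$ and in $\cR_{k+1}$, so it equals $\cC_k$. For $k'>k$, the set $\cC_{k'}$ contains the points $(u,e_{j_{k'}}(u),0)$ of $\cA_{k+1}$. Hence $\cC_{k'}\neq\cC_k$.

Consider a component that lies neither in $\cR_0$ nor in $\cA_{q+1}$. It lies in $\cA_0$. If $k$ is the largest index such that it lies in $\cA_k$, then it lies in $\cC_k$. By (F1), the components in $\cR_0$ or $\cA_{q+1}$ are exactly the equatorial components of the stable and the unstable bundles. This proves (i).

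Lemma \ref{lem:rel}(ii) gives $C_k\ch C_{k+1}$. Since the $C_k$ are distinct chain control sets, (ii) follows.

\textbf{Step 3: Proof of (iii).} A chain is defined by finitely many strict inequalities. Its intermediate points can therefore be moved into the dense invariant set $\Sp^{n,+}$. Thus the chain relation of $\Sp^{n,+}$ is the restriction of $\ch$. For $0<k<q$, Lemma \ref{lem:rel}(i) and (iv) give $o_{j_k}\in E_k$. For $q=0$, the union in \eqref{Ek} runs over all of $\U$.
\end{proof}

\section{Strong chain control sets}\label{s5}

Since $h$ is Lipschitz, Theorem \ref{thm:hemi} shows that every chain control set and every strong chain control set in $\R^n$ lies in some $E_k$. In this section we give conditions for equality.

By Filippov's selection lemma, the trajectories of \eqref{sys} depend only on the compact convex \emph{coefficient set}
\[
\Sigma=\{(A(\omega),a(\omega))\mid\omega\in\Omega\}\subset\R^{n\times n}\times\R^n .
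\]
Every nonvoid compact convex subset arises in this way. Put $\BB=\{(A,a)\mid\|A\|\le1,\ |a|\le1\}$.

\begin{definition}\label{def:reg}
A central bundle is \emph{persistent} if its restriction to the system with some compact convex coefficient set $\Sigma^0\subset\operatorname{int}\Sigma$ is a central Selgrade bundle of that system. System \eqref{sys} is \emph{regular} if each central bundle is one-dimensional or persistent.
\end{definition}

Let $\varepsilon:\R^n\to(0,1]$ be continuous and let $T\geq1$. It suffices to consider such $\varepsilon$ and $T$. An \emph{$(\varepsilon,T)$-path} is a finite sequence of trajectory pieces of \eqref{sys}, separated by jumps. A jump from $x$ must be shorter than $\varepsilon(x)$, and any two jump times must be at least $T$ apart. The first and the last piece may have any duration, including zero.

A path ending in $W_i^s$ can be joined to a path starting in $W_i^u$. To do so, prolong the first one forward and the second one backward with the periodic control for sufficiently many periods, and insert one jump near $o_i$.

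We call $\V_i$ \emph{passable} if, for all $\varepsilon$ and $T$, an $(\varepsilon,T)$-path leads from each upper $i$-leaf to each lower $(i-1)$-leaf. The end points in the two leaves may depend on $\varepsilon$ and $T$. The next lemma is the key step. The selection of times in its proof is a two-sided variant of an idea of Pliss \cite{Pl}.

\begin{lemma}\label{lem:line}
A central line bundle $\V_j$ that is not one-way is passable.
\end{lemma}

\begin{proof}
Fix $\varepsilon$, $T$, and leaves $L=x+V_{>j}(u)$ and $L'=y+V_{<j}(v)$. For $\tau\geq0$ and $w\in\U$, let $\hat w$ equal $u$ on $(-\infty,0)$, $w$ on $[0,\tau]$, and $v(\cdot-\tau)$ afterwards. In the splitting along $\hat w$, a curve $x(\cdot)$ on $[0,\tau]$ leads from $L$ to $L'$ exactly when
\begin{equation}\label{bc}
P_{\le j}x(0)=P_{\le j}x,\qquad P_{\geq j}x(\tau)=P_{\geq j}y .
\end{equation}
Only the $j$th component is prescribed at both ends. So by \eqref{xi}, a solution with disturbance $d$ satisfying \eqref{bc} exists if and only if
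\[
F(\tau,w,d):=\ip{p_{\hat w}(0)}{x}+\int_0^\tau\ip{p_{\hat w}}{a(w)+d}-\ip{p_{\hat w}(\tau)}{y}=0 .
\]
The function $F$ is continuous when $w$ and the uniformly bounded disturbances $d$ carry the weak$^*$ topology.

\textbf{Step 1: For every $c>0$, a $c$-trajectory leads from $L$ to $L'$.} Otherwise $F$ has constant sign on the connected set of triples with $|d|\le c$. Replacing $e$ by $-e$ if necessary, assume that $F>0$. The choice $d(t)=-c\,e(\theta_t\hat w)$ shows that $\hat w$ satisfies \eqref{one} on $[0,\tau]$, with $b$ depending only on $x$ and $y$.

Let $\delta>0$, take $\tau_0$ from Lemma \ref{lem:dist}(i), and let $\tau\geq2\tau_0$. Multiply the inequality for $\hat w$ by the factor $\kappa$ belonging to the pair $w,\hat w$. On $[0,\tau_0]\cup[\tau-\tau_0,\tau]$, all functions involved are bounded by $K(\pi_w(0)+\pi_w(\tau))$. We obtain
\[
\int_0^\tau\ip{p_w}{a(w)}\geq\big(c-\delta c-\delta\max_\Omega|a|\big)\int_0^\tau\pi_w-K\big(\pi_w(0)+\pi_w(\tau)\big).
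\]
After enlarging $K$, this also holds for $\tau<2\tau_0$. For small $\delta$ it says that $\V_j$ is one-way, a contradiction.

\textbf{Step 2: An estimate for time-optimal solutions.} Let $0<c\le1$. From now on, constants are independent of $c$. By compactness, $F$ has a zero $(\tau,w,d)$ with $|d|\le c$ and minimal $\tau$. If $\tau=0$, the leaves meet and we are done. Otherwise let $x(\cdot)$ be the corresponding solution. Below, $\pi$, $p$, $\xi$, and the projections refer to $\hat w$.

By minimality, $G(s,t)=F(t-s,\theta_sw,\theta_sd)$ does not vanish on the connected set $\{0\le s\le t\le\tau,\ t-s<\tau\}$. So it has constant sign there. For $0<t<\tau$, formula \eqref{xi} shows that $G(0,t)$ and $G(t,\tau)$ are positive multiples of
\begin{equation}\label{signs}
\ip{\eta(w')}{x(t)-y}\qquad\text{and}\qquad\ip{\eta(w'')}{x-x(t)},
\end{equation}
respectively. Here $w'$ has the same past as $\theta_t\hat w$, and $w''$ has the same future as $\theta_t\hat w$.

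If two controls $w_1,w_2$ have the same past or the same future, then $\ip{\eta(w_1)}{e(w_2)}\neq0$ by Lemma \ref{lem:basic}(i). Each of these two sets of pairs is compact and convex and contains the diagonal, where the value is $1$. Hence $\ip{\eta(w_1)}{e(w_2)}$ has a positive lower bound on both sets. Since the two numbers in \eqref{signs} have the same sign, one of them bounds $\xi(t)$ from below and the other from above:
\begin{equation}\label{xibound}
|\xi(t)|\le K\big(1+|P_{<j}x(t)|+|P_{>j}x(t)|\big).
\end{equation}
By continuity this holds on all of $[0,\tau]$. Furthermore, \eqref{bc} and \eqref{dom} give
\begin{equation}\label{other}
|P_{<j}x(t)|+|P_{>j}x(t)|\le\frac{K}{\pi(t)}\Big(\ee^{-\gamma t}\pi(0)+\ee^{-\gamma(\tau-t)}\pi(\tau)+\int_0^\tau\ee^{-\gamma|t-s|}\pi(s)\,ds\Big).
\end{equation}

\textbf{Step 3: Replacing the disturbance by jumps in a fixed ball.} Put $\Gamma=T\mathbb Z\cap[0,\tau]$. Call $t\in\Gamma$ \emph{good} if
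\[
\pi(s)\le\ee^{\gamma|t-s|/2}\pi(t)\qquad\text{for all }s\in\Gamma .
\]
Up to a factor $K$, this inequality then holds for all $s\in[0,\tau]$. Hence at good times the right-hand side of \eqref{other} is at most $K$, and $|\xi(t)|\le K$ by \eqref{xibound}.

For $s\in\Gamma$, consider the maximizers of $t\mapsto\ee^{-\gamma|t-s|/2}\pi(t)$ on $\Gamma$, and let $\phi(s)$ be one closest to $s$. By the triangle inequality, $\phi(s)$ is good. Any good time in the closed interval between $s$ and $\phi(s)$ is also a maximizer, so it equals $\phi(s)$. Extend $\phi$ to $[0,\tau]$ by rounding $s$ down to $\Gamma$. Then no good time lies strictly between $s$ and $\phi(s)$, and
\[
\pi(s)\le K\ee^{-\gamma|s-\phi(s)|/2}\pi(\phi(s)).
\]
Consequently, for every good $t$,
\begin{equation}\label{mass}
\int_{\phi^{-1}(t)}|\ip{p}{d}|\le Kc\,\pi(t).
\end{equation}

Let $\tilde x$ follow the undisturbed system with control $w$, and let it jump at each good time $t$ by
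\[
\Big(\frac1{\pi(t)}\int_{\phi^{-1}(t)}\ip{p}{d}\Big)e(\theta_t\hat w).
\]
Prescribe the component $P_{\le j}x$ at its initial point and the component $P_{>j}y$ at its final point. The jumps contribute to $\pi\xi$ the same total as $d$ did. Hence $\tilde x$ satisfies \eqref{bc} and leads from $L$ to $L'$.

Estimate \eqref{other} holds for $\tilde x$ as well. Just before the jump at a good time $t$, the coordinate $\tilde\xi$ of $\tilde x$ satisfies
\[
\pi(t)\big(\xi(t)-\tilde\xi(t-)\big)=\int_{\phi^{-1}(t)\cap[0,t]}\ip{p}{d}.
\]
So \eqref{mass} gives $|\tilde x(t-)|\le K$. Thus all jumps start in a ball that does not depend on $c$, and they have length at most $Kc$. For small $c$, the curve $\tilde x$ is an $(\varepsilon,T)$-path.
\end{proof}

For bundles of higher dimension we pass close to infinity. Lifts of chains on the sphere to $\R^n$ are used in a related way in \cite[Section 4]{Co}.

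\begin{lemma}\label{lem:pers}
A persistent bundle $\V_i$ of dimension at least two is passable.
\end{lemma}

\begin{proof}
We join an upper $i$-leaf $L$ to a lower $(i-1)$-leaf $L'$ without jumps. Let $\U^0$ be the set of controls with coefficients in $\Sigma^0$, and choose $c>0$ with $\Sigma^0+2c\BB\subset\Sigma$. Every absolutely continuous curve with
\[
|\dot x-A(w)x-a(w)|\le2c(1+|x|),\qquad w\in\U^0,
\]
is a trajectory of \eqref{sys}. Indeed, a defect $d$ equals $A'x+a'$ with $a'=d/(1+|x|)$ and $A'=a'x^\top/|x|$, where $A'=0$ if $x=0$.

Call a nonvanishing curve an \emph{arc} if $|\dot x-A(w)x|\le c|x|$ for some $w\in\U^0$. Positive multiples of arcs are arcs. There is $R>0$ such that all arcs in $\{|x|\geq R\}$ are trajectories of \eqref{sys}.

Let $S\subset\Sp^{n-1}$ be the set of unit vectors in the spaces $V_i(w)$, $w\in\U^0$. By persistence and $\dim\V_i\geq2$, it is a chain control set of the smaller homogeneous system.

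For small constant $\delta$, every $(\delta,1)$-chain of that system yields an arc of the same duration with the same initial and final directions. To absorb a jump $\Delta$ at time $t_0$ with $|\Delta|\le\delta|x(t_0)|$, add $(t-t_0+1)X_w(t,t_0)\Delta$ on $[t_0-1,t_0]$. The pairs of directions joined by a $(\delta,1)$-chain of duration less than $N$ form open sets, which increase with $N$ and cover $S\times S$. By compactness there are a neighborhood $W$ of $S$ and $M\geq1$ with the following property: any two directions in $W$ are joined by an arc along which the norm changes by a factor of at most $M$.

Apply Lemma \ref{lem:basic}(ii) to the smaller system, and then Lemma \ref{lem:esc} and its time reversal. We obtain a trajectory of \eqref{sys} from $L$ to a point $x$ with direction in $W$ and $|x|\geq M^2R$. We also obtain trajectories to $L'$ from points $y$ with direction in $W$ and arbitrarily large norm.

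Again by Lemma \ref{lem:basic}(ii), there are $w\in\U^0$ and a unit vector $f\in V_i(w)$ with $|X_w(t,0)f|\geq1$ for $t\geq0$. Choose $\tau$ with
\[
\ee^{c\tau/2}\,|X_w(\tau,0)f|\,|x|=|y|,
\]
where $|y|$ is so large that $\ee^{c\tau/2}\geq M^2$. Now concatenate three arcs. The first leads from $x$ to the direction $f$. The second is a multiple of $\ee^{c't}X_w(t,0)f$, $0\le t\le\tau$, with $c'\in[0,c]$. The third leads to the direction of $y$.

The resulting arc stays in $\{|x|\geq R\}$. It ends in $\kappa\ee^{(c'-c/2)\tau}y$, where $\kappa\in[M^{-2},M^2]$ does not depend on $c'$. For a suitable $c'$ it ends in $y$.
\end{proof}

The last lemma connects the points of $E_k$ to the leaves.

\begin{lemma}\label{lem:entry}
Let $1\le k\le q$ and $j=j_k$.

(i) Let $(u,h(x))\in\cR_k$ and let $L'$ be a lower $(j-1)$-leaf. Then there are trajectories ending in $L'$ whose initial points tend to $x$ and whose durations tend to $\infty$.

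(ii) Let $(v,h(y))\in\cA_k$ and let $L$ be an upper $j$-leaf. Then there are trajectories starting in $L$ whose end points tend to $y$ and whose durations tend to $\infty$.
\end{lemma}

\begin{proof}
By time reversal it suffices to prove (i). We have $\mu_j^+(u)<\infty$. Replacing $x$ by $x-\delta e(u)$ with arbitrarily small $\delta>0$, we may assume that
\[
F_\infty:=\ip{\eta(u)}{x}+\int_0^\infty\ip{p_u}{a(u)}<0 .
\]
Write $L'=y+V_{<j}(v)$, and take $w^0$ from Lemma \ref{lem:dist}(iii). For $\tau\geq N$, let $w$ equal $u$ before time $N$, $w^0(\cdot-N)$ on $[N,\tau]$, and $v(\cdot-\tau)$ afterwards. By Lemma \ref{lem:dist}(ii),
\[
\pi_w\le D\pi_u\ \text{ on }[0,N],\qquad K^{-1}\pi_u(N)\le\pi_w\le K\pi_u(N)\ \text{ on }[N,\tau].
\]
In particular, $\pi_w$ is bounded on $[0,\tau]$, uniformly in $N$ and $\tau$. Put
\[
F_N(\tau)=\ip{p_w(0)}{x}+\int_0^\tau\ip{p_w}{a(w)}-\ip{p_w(\tau)}{y}.
\]
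By dominated convergence, $F_N(N)\to F_\infty$ as $N\to\infty$. For fixed $N$, inequality \eqref{one} gives $F_N(\tau)\geq c\int_0^\tau\pi_w-K$, which tends to $\infty$ with $\tau$. So for large $N$ we can choose $\tau\geq N$ with $F_N(\tau)=0$.

Define $x_N$ by $P_{\le j}(w)x_N=P_{\le j}(w)x$ and
\[
P_{>j}(w)x_N=X_w(0,\tau)P_{>j}\,y-\int_0^\tau X_w(0,t)P_{>j}\,a(w(t))\,dt .
\]
Then $\psi(\tau,x_N,w)\in L'$. By \eqref{dom}, the first term on the right is $O(\ee^{-\gamma N})$ and the integrand is bounded by $K\ee^{-\gamma t}$. Since $w\to u$, the right-hand side tends to $P_{>j}(u)\beta_j(u)=P_{>j}(u)x$. Hence $x_N\to x$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:strong}
Consider an affine system \eqref{sys}.

(i) Suppose that $E_k\neq\varnothing$ and that each $\V_i$ with $j_k<i<j_{k+1}$ is one-dimensional or persistent. Then $E_k$ is both a strong chain control set and a chain control set in $\R^n$.

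(ii) If the system is regular, then the strong chain control sets and the chain control sets in $\R^n$ coincide. They are the nonvoid sets among $E_0,\dots,E_q$, so there are at most $n+1$ of them. The map $h$ takes them onto the chain control sets in $\Sp^{n,+}$.
\end{theorem}

\begin{proof}
The sets $E_k$ are disjoint unions of entire trajectories, and every chain controllable subset of $\R^n$ lies in one of them. So it suffices to show, under the assumption of (i), that $E_k$ is strongly chain controllable. Fix $\varepsilon$, $T$, and points $(u,h(x)),(v,h(y))\in\cC_k$. Put $i=j_k$ and $j=j_{k+1}$.

\textbf{Step 1: An $(\varepsilon,T)$-path leads from each upper $(j-1)$-leaf to each lower $i$-leaf.} If $j=i+1$, the leaves meet. Otherwise $\V_{j-1},\dots,\V_{i+1}$ are passable by Lemmas \ref{lem:line} and \ref{lem:pers}. Join the corresponding paths at $o_{j-2},\dots,o_{i+1}$.

\textbf{Step 2: Adding long end pieces.} For each $N$ we construct an $(\varepsilon,T)$-path from a point $x_N$ to a point $y_N$. Its first and last pieces last at least $N$, and it has the following properties.
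\begin{itemize}
\item If $k<q$, then $|x_N-x|<1/N$. If $k=q$, then $x_N\in x+V_{\geq i_+}(u)$ and the control begins with $u|_{[0,N]}$.
\item If $k>0$, then $|y_N-y|<1/N$. If $k=0$, then $y_N\in y+V_{\le i_-}(v)$ and the control ends with $v|_{[-N,0]}$.
\end{itemize}
Apply Step 1 to the leaves
\begin{align*}
L&=\psi(N,x,u)+V_{\geq i_+}(\theta_Nu)\ \text{ if }k=q, & L&=W^u_{j-1}\ \text{ if }k<q,\\
L'&=\psi(-N,y,v)+V_{\le i_-}(\theta_{-N}v)\ \text{ if }k=0, & L'&=W^s_i\ \text{ if }k>0 .
\end{align*}
If $k=q$, prolong the path backward with $u|_{[0,N]}$. If $k<q$, Lemma \ref{lem:entry}(i) gives a long trajectory from a point near $x$ to $W^s_{j-1}$, which we join to the path at $o_{j-1}$. Treat the other end symmetrically.

The point $o_{j-1}$ needed here may be unavailable only if $k<q$ and $j-1=i_-$. In that case $k=0$ and $L'$ is a lower $(j-1)$-leaf, so Lemma \ref{lem:entry}(i) leads directly to $L'$. The symmetric exception is $k>0$ and $i+1=i_+$. There $k=q$, and Lemma \ref{lem:entry}(ii) applies directly to $L$.

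\textbf{Step 3: $x_N\to x$ and $y_N\to y$.} By symmetry we need only consider $x_N$ in the case $k=q$. Let the path be defined on $[0,\tau]$. Extend its control $w$ by the past of $u$ before time $0$ and by the future of $v$ after time $\tau$.

The vector $P_{\geq i_+}(\theta_\tau w)y_N$ is bounded independently of $N$. This is clear for $k>0$, and for $k=0$ the vector equals $P_{\geq i_+}(\theta_\tau w)y$. The jumps have length at most $1$, are at least one time unit apart, and do not occur before time $N$. Solving backward in the unstable bundle therefore gives
\[
P_{\geq i_+}(w)x_N=\beta_{i_+}(w)+O(\ee^{-\gamma N}).
\]
Since $w\to u$, we conclude that
\[
x_N-x=P_{\geq i_+}(w)(x_N-x)\longrightarrow\beta_{i_+}(u)-P_{\geq i_+}(u)x=0 .
\]

Finally, let $N\geq2T$ be large. Start in $x$, use the control of the path, and jump onto the path at time $T$. At the end, jump from $y_N$ to $y$. Both new jumps start in a fixed compact set, and their lengths tend to $0$. This gives a controlled $(\varepsilon,T)$-chain from $x$ to $y$.
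\end{proof}

\section{Generic systems and examples}\label{s6}

We show that regularity is typical. The idea of counting exceptional parameters in an increasing family of control ranges is taken from the theory of bilinear systems \cite[Section 7.3]{CK}.

\begin{theorem}\label{thm:gen}
(i) For every nonvoid compact convex $\Sigma\subset\R^{n\times n}\times\R^n$, the system with coefficient set $\Sigma_\rho=\Sigma+\rho\BB$ is regular for all but at most $2n-1$ values $\rho>0$.

(ii) In the space of all such sets $\Sigma$ with the Hausdorff metric, the regular systems contain an open and dense set. For all systems in this set, the conclusions of Theorem \ref{thm:strong}(ii) hold.
\end{theorem}

\begin{proof}
Let $\nu(\Sigma)\in\{1,\dots,2n\}$ be the number of Selgrade bundles plus the number of those that are not central. Let $\Sigma^0\subset\Sigma$. Exponential separation, stability, and instability are inherited by the smaller system. Hence each Selgrade bundle for $\Sigma$ restricts to a sum of Selgrade bundles for $\Sigma^0$, and $\nu(\Sigma^0)\geq\nu(\Sigma)$. If equality holds, every central bundle restricts to a single central bundle. Thus $\Sigma$ is regular whenever $\nu(\Sigma^0)=\nu(\Sigma)$ for some $\Sigma^0\subset\operatorname{int}\Sigma$.

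(i) The function $\rho\mapsto\nu(\Sigma_\rho)$ is nonincreasing. If $\Sigma_\rho$ is not regular, then $\nu(\Sigma_{\rho'})>\nu(\Sigma_\rho)$ for all $\rho'<\rho$. This can happen for at most $2n-1$ positive values of $\rho$.

(ii) There are arbitrarily small $\rho>0$ such that $\nu(\Sigma_{\rho'})$ is constant for $|\rho'-\rho|\le2\delta$, for some $\delta\in(0,\rho/2)$. Let $\Sigma'$ have Hausdorff distance less than $\delta$ from $\Sigma_\rho$, in the norm with unit ball $\BB$. Comparing support functions gives
\[
\Sigma_{\rho-\delta}\subset\Sigma'\subset\Sigma_{\rho+\delta}.
\]
Hence $\Sigma_{\rho-2\delta}\subset\operatorname{int}\Sigma'$ and $\nu(\Sigma_{\rho-2\delta})=\nu(\Sigma')$. So a whole neighborhood of $\Sigma_\rho$ consists of regular systems.
\end{proof}

The first example shows that the bound $n+1$ is sharp in Theorems \ref{thm:hemi} and \ref{thm:strong}, already with one input.

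\begin{example}
Consider
\[
\dot x_i=(u+i)x_i+1,\quad i=1,\dots,n,\qquad u(t)\in[-n-1,n+1].
\]
The coordinate axes are exponentially separated, so they are the Selgrade bundles. The control $u\equiv-i$ shows that $\V_i$ is central. Since $\ip{p}{a}=\pi$, every $\V_i$ is one-way. Thus $q=n$ and the system is regular. The equilibrium for $u\equiv-k-\frac12$ equals $\alpha_k(u)+\beta_{k+1}(u)$ and lies in $E_k$, for $k=0,\dots,n$. Hence there are exactly $n+1$ strong chain control sets, and their images lie in distinct chain control sets on $\HH$.
\end{example}

It is known that a strong chain control set may be a proper subset of a chain control set \cite[Example 2]{CS2}. The second example shows that without regularity even countability fails.

\begin{example}\label{ex:cantor}
Let $Z\subset\R$ be compact with at least three points, and let $\Omega$ be the convex hull of $\{(\zeta,\zeta^2)\mid\zeta\in Z\}$. After a shift of the inputs, $\Omega$ is a neighborhood of $0$, as is assumed in \cite{CS2}. Consider
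\[
\dot x_1=x_3-u_1,\qquad\dot x_2=u_1x_3-u_2,\qquad\dot x_3=0 .
\]

\textbf{Claim:} The strong chain control sets are exactly the sets $\R^2\times J$, where $J$ is a connected component of $Z$.

Each of these sets is convex and consists of equilibria, with $u\equiv(x_3,x_3^2)$. Small jumps along line segments show that it is strongly chain controllable.

For maximality, put $g(x)=x_1x_3-x_2$. Along trajectories,
\[
\dot g=x_3^2-2u_1x_3+u_2\geq\dist(x_3,Z)^2 ,
\]
because the middle expression is affine in $u$ and equals $(x_3-\zeta)^2$ at $u=(\zeta,\zeta^2)$. Let $r>0$ and let $[\lambda-r,\lambda+r]$ be disjoint from $Z$. The function
\[
f(x)=x_3-\lambda+r\tanh g(x)
\]
is nondecreasing along all trajectories. It is strictly increasing along those that start in $\{f=0\}$.

Let $B$ be the set of points reached at time $1$ from $\{f\geq0\}$. It is closed, by compactness of $\U$ and continuity of the backward flow. It lies in $\{f>0\}$ and contains all points reached from $\{f\geq0\}$ at later times. The function
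\[
\varepsilon(x)=\dist(x,B)+\dist(x,\{f\le0\})
\]
is positive and continuous. Every controlled $(\varepsilon,1)$-chain that starts in $\{f\geq0\}$ ends in $\{f>0\}$.

If $x_3\notin Z$, choose $r<\dist(x_3,Z)/2$ and $\lambda$ with $f(x)=0$. Then no such chain returns from $x$ to $x$. If $x_3>y_3$ lie in different components of $Z$, choose $[\lambda-r,\lambda+r]$ in a gap between them. Then $f(x)>0>f(y)$, so no such chain leads from $x$ to $y$. This proves the claim.

If $Z$ is a Cantor set, there are therefore uncountably many strong chain control sets. On the other hand, all matrices $A(\omega)$ are nilpotent. So there is a single Selgrade bundle, which is central and three-dimensional. By Theorem \ref{thm:hemi}, the whole closed hemisphere is one chain control set.
\end{example}

\begin{thebibliography}{99}

\bibitem{Co} F. Colonius, On the global behavior of linear flows, arXiv:2203.11974.

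\bibitem{CK} F. Colonius, W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, Boston, 2000.

\bibitem{CS1} F. Colonius, A.J. Santana, Chain recurrence and Selgrade's theorem for affine flows, J. Dynam. Differential Equations 37 (2025) 1355--1382.

\bibitem{CS2} F. Colonius, A.J. Santana, Strong chain control sets and affine control systems, J. Differential Equations 424 (2025) 760--791; arXiv:2407.18765.

\bibitem{CS3} F. Colonius, A.J. Santana, Global controllability properties of linear control systems, arXiv:2505.01063.

\bibitem{CSS} F. Colonius, A.J. Santana, J. Setti, Control sets for affine systems, spectral properties, and projective spaces, SIAM J. Control Optim. 61 (2023) 647--673.

\bibitem{CSV} F. Colonius, A.J. Santana, E.C. Viscovini, Chain controllability of linear control systems, SIAM J. Control Optim. 62 (2024) 2387--2411.

\bibitem{Con} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS Regional Conference Series 38, Amer. Math. Soc., 1978.

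\bibitem{El} D.L. Elliott, \emph{Bilinear Control Systems: Matrices in Action}, Springer, 2009.

\bibitem{Hu} M. Hurley, Chain recurrence, semiflows, and gradients, J. Dynam. Differential Equations 7 (1995) 437--456.

\bibitem{JS} V. Jurdjevic, G. Sallet, Controllability properties of affine systems, SIAM J. Control Optim. 22 (1984) 501--508.

\bibitem{Pl} V.A. Pliss, On a conjecture of Smale, Differ. Uravn. 8 (1972) 268--282.

\bibitem{Se} J. Selgrade, Isolated invariant sets for flows on vector bundles, Trans. Amer. Math. Soc. 203 (1975) 359--390.

\bibitem{Wi} J.C. Willems, Dissipative dynamical systems. Part I: General theory, Arch. Rational Mech. Anal. 45 (1972) 321--351.

\end{thebibliography}

\end{document}
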